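# A Symmetry Proof of the Characterization of the Uniform-Dividend Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an incomplete cooperative game that has a positive extension and in which the value of the grand coalition is known. Černý proved that if the known coalitions are closed under intersection, then the *uniform-dividend value* (UD-value) is the expected Shapley value of a uniformly random positive extension. His proof decomposes the set of positive extensions into a product of simplices and computes its centroid.

We give a proof that needs neither step. Exchanging the surpluses of two indistinguishable coalitions is a symmetry of the set of positive extensions, so the expected surpluses satisfy the equations that define the UD-value. Closure under intersection serves only to make the solution of these equations unique. Without it, under the other two assumptions, the expected Shapley value is still one of the UD-values.

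## 1. Introduction

A cooperative game $w$ on a player set $N$ can be described by its *surpluses*, or dividends, $d_w(T)$. The value of a coalition is the sum of the surpluses of its subsets. The Shapley value [8] gives each member of a coalition an equal part of its surplus:

$$\phi_i(w)=\sum_{T\subseteq N:\ i\in T}\frac{d_w(T)}{|T|}. \tag{1}$$

This formula cannot be evaluated when some coalition values are missing, whether because the coalitions cannot form or, as in *incomplete games* [9], because their values are unknown. Calvo and Gutiérrez-López [3] give the missing coalitions zero surplus. For systems closed under intersection, Béal et al. [1] give a missing coalition the value of its smallest known superset. The *UD-value* of Černý [4] requires two coalitions to have equal surpluses when they are *indistinguishable*, meaning that they lie in the same known coalitions.

The main result of [4], Theorem 3 there, justifies this requirement. Suppose that the known coalitions include $N$ and are closed under intersection, and that the game can be completed with nonnegative surpluses. Then the UD-value is the average of the Shapley values of all such completions.

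An example shows the idea of our proof. Let $N=\{1,2,3\}$, and suppose that we know only

- $v(\{1\})=1$,
- $v(\{1,2\})=5$,
- $v(N)=17$.

Choose nonnegative surpluses consistent with these values uniformly at random. Exchanging the surpluses of $\{2\}$ and $\{1,2\}$ changes none of the three constraints, so these surpluses have the same mean, say $a$. For the same reason, the four coalitions containing player 3 have a common mean surplus $b$. The means are therefore equal on indistinguishable coalitions, as the UD-value requires. They also satisfy the constraints, so $1+2a=5$ and $5+4b=17$. Both the UD-value and the expected Shapley value are $(4.5,\,5.5,\,7)$.

The principle that a symmetry of a convex body fixes its centroid is classical. A related idea is the renaming principle for inference from linear constraints on probabilities [7]. Our contribution is the observation that, for this theorem, symmetry makes a description of the set of extensions unnecessary. Such descriptions are given for player-centered games in [6], for intersection-closed games in [4], and more generally in [5]. Averages over extensions were studied earlier, for 1-convex extensions, by Bok and Černý [2]. We use no result from these papers.

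Section 2 recalls the UD-value and proves the uniqueness that the statement of the theorem presupposes. Section 3 proves the theorem. Section 4 compares the argument with the original one.

## 2. UD-value

A *(complete) cooperative game* on $N=\{1,\dots,n\}$ is a function $w\colon 2^N\to\mathbb R$ with $w(\emptyset)=0$. Its surpluses are determined by

$$w(S)=\sum_{T\subseteq S}d_w(T),\qquad S\subseteq N.$$

The map $w\mapsto d_w$ is a linear bijection from games to vectors $x\in\mathbb R^{2^N}$ with $x(\emptyset)=0$. A game is *positive* if all its surpluses are nonnegative.

**Definition 1.** An *incomplete game* $(N,\mathcal K,v)$ consists of a family $\mathcal K\subseteq 2^N$ of *known coalitions*, with $\emptyset,N\in\mathcal K$, and real values $v(S)$ for $S\in\mathcal K$, with $v(\emptyset)=0$. It is *intersection-closed* if $S\cap T\in\mathcal K$ for all $S,T\in\mathcal K$.

The condition $N\in\mathcal K$ is also a standing assumption for the theorem in [4]. Without it, nothing bounds the surplus of $N$, and there is no uniform distribution on the positive extensions.

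The *closure* $c(T)$ of a coalition $T$ is the intersection of all known coalitions containing $T$. Directly from this definition,

$$T\subseteq S\iff c(T)\subseteq S\qquad\text{for every }S\in\mathcal K. \tag{2}$$

In particular, $c(c(T))=c(T)$. Coalitions with the same closure are called *indistinguishable*.

**Definition 2** ([4]). A *UD-value* of $(N,\mathcal K,v)$ is a vector with coordinates $\sum_{T\ni i}\delta(T)/|T|$, $i\in N$, where $\delta\in\mathbb R^{2^N}$ satisfies

- **(U1)** $\sum_{T\subseteq S}\delta(T)=v(S)$ for every $S\in\mathcal K$;
- **(U2)** $\delta(A)=\delta(B)$ whenever $c(A)=c(B)$.

When there is exactly one UD-value, it is denoted by $\Phi^{\mathcal K}(v)$.

The next statement is the uniqueness part of [4, Proposition 2]. Its proof uses the same triangular structure, but does not solve the system.

**Proposition 1.** *For an intersection-closed game, (U1) and (U2) have at most one common solution.*

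*Proof.* Let $z$ be the difference of two solutions. For every $T$ we have $c(T)\in\mathcal K$, and $z(T)=z(c(T))$ by (U2). So if $z\ne0$, there is an inclusion-minimal $S\in\mathcal K$ with $z(S)\neq0$. For $T\subseteq S$, the closure $c(T)$ is a known subset of $S$, so $z(T)$ is either $0$ or $z(S)$. The term $T=S$ is nonzero, and hence $\sum_{T\subseteq S}z(T)\ne0$. This contradicts (U1). $\square$

## 3. Characterization of the UD-value

**Definition 3.** A *positive extension* of $(N,\mathcal K,v)$ is a positive game that agrees with $v$ on $\mathcal K$. The set of positive extensions is denoted by $\mathbb P^n(v)$. The incomplete game is *$\mathbb P^n$-extendable* if this set is nonempty.

The set $\mathbb P^n(v)$ is a polytope, since it is defined by linear constraints and its members satisfy $0\le d_w(T)\le v(N)$. As usual, the *uniform distribution* on a nonempty polytope is normalized volume in its affine hull, or the point mass if the polytope is a single point. An injective linear map multiplies these volumes by a constant. It therefore carries the uniform distribution on a polytope to the uniform distribution on the image.

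**Theorem 2.** *Let $(N,\mathcal K,v)$ be $\mathbb P^n$-extendable, with $N\in\mathcal K$, and let $w$ be uniformly distributed on $\mathbb P^n(v)$. Then $\mathbb E[\phi(w)]$ is a UD-value. If the game is intersection-closed, it is the only one, so that*

$$\Phi^{\mathcal K}(v)=\mathbb E_{w\sim\mathbb P^n(v)}[\phi(w)].$$

The second assertion is Černý's theorem.

*Proof.* The vector $d_w$ is uniformly distributed on the polytope $P$ of nonnegative solutions of (U1). Put $\delta=\mathbb E[d_w]$. Taking expectations in (U1) shows that $\delta$ satisfies (U1).

Suppose that $c(A)=c(B)$. By (2), each equation in (U1) contains either both of the coordinates $A$ and $B$ or neither. Exchanging these two coordinates therefore maps $P$ onto itself, and so preserves the uniform distribution. Hence $\delta(A)=\delta(B)$, which is (U2).

By (1), $\mathbb E[\phi_i(w)]=\sum_{T\ni i}\delta(T)/|T|$, so $\mathbb E[\phi(w)]$ is a UD-value. For an intersection-closed game there is no other, by Proposition 1. $\square$

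## 4. Comparison with the Original Proof

Both proofs use the linearity of $\phi$ and the uniqueness of the UD-value. Beyond these, the proof in [4] has three steps.

1. It defines auxiliary numbers recursively on $\mathcal K$ by $\Delta_v(S)=v(S)-\sum_{T\in\mathcal K,\,T\subsetneq S}\Delta_v(T)$.
2. It shows that a positive game extends $v$ exactly when, for each $S\in\mathcal K$, the coalitions with closure $S$ have total surplus $\Delta_v(S)$. This identifies $\mathbb P^n(v)$ with a product of simplices [4, Proposition 4].
3. It computes the centroid of this product and compares it with the definition of the UD-value.

One exchange of two coordinates replaces all three steps. The description in step 2 is of independent interest, and our argument does not recover it. Nor does our argument rely on it implicitly, since it also applies when the total surplus of a class of indistinguishable coalitions varies between extensions.

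**Example 1.** Let $n=4$, and let $\mathcal K$ consist of $\emptyset$, $N$ and the six pairs. This system is not intersection-closed. The five coalitions with at least three players are indistinguishable, and every other coalition forms a class by itself.

Write $V$ for the sum of the values of all pairs, and $V_i$ for the sum over the pairs containing $i$. In a solution of (U1) and (U2), the singleton surpluses $x_1,\dots,x_4$ are arbitrary. Let $\sigma$ be their sum. The pair $\{i,j\}$ then has surplus $v(\{i,j\})-x_i-x_j$, and each of the five larger coalitions has surplus

$$t=\frac{v(N)-V+2\sigma}{5}.$$

Player $i$ receives

$$x_i+\frac{V_i-2x_i-\sigma}{2}+\frac{5t}{4}=\frac{V_i}{2}+\frac{v(N)-V}{4}.$$

The UD-value is thus unique, a phenomenon observed numerically in [4, Section 2] for four-player systems containing all pairs. By Theorem 2, this formula gives the expected Shapley value whenever the game is $\mathbb P^n$-extendable.

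Now let every pair have value $1$ and let $v(N)=6$. For each $a\in[0,\tfrac12]$, we obtain a positive extension by giving surplus $a$ to the singletons, $1-2a$ to the pairs and $8a/5$ to the larger coalitions. The class totals depend on $a$, so no description of the form in step 2 holds for this game.

## 5. Conclusions

For a $\mathbb P^n$-extendable game with known grand coalition, the mean surpluses of a uniformly random positive extension satisfy both conditions defining the UD-value: the first by linearity and the second by symmetry. This proves Černý's characterization for intersection-closed games. It also gives the same identity on any other set system containing $N$, provided that the game is $\mathbb P^n$-extendable and its UD-value is unique. We have not addressed the question, raised in [4], of exactly which set systems have this uniqueness property.
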